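# The Limits of Forecastability: Exact Minimax Rates for Approximately Recurrent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Amjad, Shah and Shen call a time series *forecastable* if each value is, up to a residual of size $\delta$, a linear combination of earlier values with coefficients of $\ell_1$-norm at most $C$. Their error bound is of order $\delta^2$ plus the error of a matrix estimation subroutine, which is assumed to vanish. We determine what forecastability delivers without that assumption. If $C>1$ and each noisy value is seen with probability $p$, the minimax imputation error for a long series is asymptotic to $\log C/(p\log(1/\delta))$. The minimax forecast error is larger by a factor $\log\log(1/\delta)$. At $C=1$, both drop to order $(\delta/p)^{2/3}$. One polynomial-time algorithm attains all of these rates without knowing $C$, $\delta$ or the noise distribution. For short series the rate is logarithmic even when $\delta=0$, and we again find the exact constant. The upper bounds rest on a determinant inequality: among all time-varying autoregressions with coefficient norm at most $C$, the first-order one carries the most information through Gaussian noise.

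## 1 Introduction

A time series that nearly obeys a linear recurrence should be easy to predict. We ask how easy it is when the recurrence is unknown and the data are noisy and incomplete. The setting is that of Agarwal, Amjad, Shah and Shen [1]. A latent signal $f(1),\dots,f(T)$ is measured through independent random variables $X(t)$ with mean $f(t)$, each seen with probability $p$. Imputation estimates $f$ from all the data, and forecasting estimates $f(t)$ from the data before time $t$.

The forecasting theory of [1] rests on one property of the signal. Arrange $f$ in a Page matrix, whose $N$ columns are consecutive segments of length $L$. The signal is *forecastable* if, for each shift of this matrix, the last row is within root-mean-square distance $\delta$ of a combination of the other rows with coefficient norm at most $C$. For fixed $C$, Theorem 4.2 of [1] bounds the mean-squared error by
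$$O(\delta^2+\delta_3^2+L/N), \tag{1}$$
where $\delta_3$ is the max row sum error of a matrix estimation subroutine. That $\delta_3\to0$ is a separate hypothesis [1, Property 2.2].

We show that consistency holds without this hypothesis. We also show that no algorithm can then keep the $\delta^2$ in (1), or any power of $\delta$, once $C>1$.

### 1.1 Overview of contributions

**Exact rates.** Let $N=L^\gamma$ and $\delta=L^{-\epsilon}$, with $C$ and $p$ fixed. The case $\gamma>1$ is the scaling of [1, Corollary 4.2]. Theorems 4.4 and 4.5 give the following minimax errors, with exact leading constants in the first two rows.

| Regime | Imputation | Forecast |
|---|---|---|
| $C>1,\ \gamma>1$ | $\dfrac{\log C}{p\log(1/\delta)}$ | $\dfrac{\log C\cdot\log\log(1/\delta)}{p\log(1/\delta)}$ |
| $C>1,\ \gamma<1$ | as above, with $\delta+N^{-1/2}$ for $\delta$ | as above, with $\delta+N^{-1/2}$ for $\delta$ |
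| $C=1,\ \gamma>1+2\epsilon$ | $\Theta((\delta/p)^{2/3})$ | $\Theta((\delta/p)^{2/3})$ |

**Three thresholds.** The coefficient norm affects only the constant in (1), but the true rate changes from polynomial to logarithmic as soon as $C$ exceeds one. A second threshold lies at $N\approx L$, below which even exact recurrences have logarithmic error. The third concerns missing data: for $C>1$, consistency is possible if and only if $p\log L\to\infty$.

**Forecastable series are approximately low-rank.** In [1], low rank and forecastability are separate properties. We prove that forecastability alone forces a taller Page matrix to be close to a low-rank matrix in Frobenius norm (Corollary 4.1).

**Fixed coefficients.** The definition in [1] lets the coefficients depend on $t \bmod L$. The logarithmic rates are not an artifact of this freedom. They persist, up to constants, for a single known coefficient vector (Corollary 5.1).

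**The max row sum error.** No matrix estimation method has $\delta_3\to0$ uniformly over forecastable series with $C>1$ (Proposition 5.4). Our upper bounds therefore cannot be obtained by putting a better subroutine into (1).

### 1.2 Related works

**Time series and matrix estimation.** Agarwal, Alomar and Shah [2] improve the imputation rate of [1] from $T^{-1/4}$ to $T^{-1/2}$ and replace its in-sample forecast bound by an out-of-sample one. Principal component regression with noisy features is analyzed in [3]. Both works assume approximate low rank, which we derive. We know of no earlier minimax lower bound, or unconditional upper bound, for the forecastable class.

**Unknown recurrences.** Ostrovskii [4] obtains error $r\,\mathrm{polylog}(T)/T$ for exact recurrences of order $r$ with constant coefficients. Signals close to exact solutions are treated in [5], and differential inequalities of bounded order in [6]. In our setting the order grows, the coefficients vary, and a small residual need not put the signal near an exact solution.

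**Prediction theory.** For constant coefficients, Jensen's formula shows that $|1-\sum_l\beta_lz^l|\le s$ on at most a fraction $\log(1+C)/\log(1/s)$ of the unit circle. With Szegő's theory [7], this points to a logarithmic upper bound for stationary signals. Our Theorem 4.1 needs no stationarity and gives the sharp factor $\log C$, familiar from the data-rate theorem in control [8]. The predictability of band-limited signals is classical [9]. To bound the predictor's $\ell_1$-norm, we adapt Špalek's dual polynomial for OR [10], which builds on ideas of Buhrman and Szegedy.

**Noisy regression.** Error-in-variable methods such as [11] estimate the coefficients under restricted eigenvalue conditions. We instead compete with the best linear filter of the noisy data, as in online time series prediction [12]. We use standard online learning tools [13], Maurey's sparsification [14], and the device of predicting each entry from the others [15].

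### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $c$ are positive and absolute, and constants $c_C$ depend only on $C$. Both may change between occurrences.

### 1.4 Organization

Section 2 defines the problem and Section 3 describes the algorithms. Section 4 states the main results. Section 5 constructs the time series behind the lower bounds. All proofs are in the appendices.

## 2 Forecastable Time Series

### 2.1 Problem setup

Let $L\ge2$, $N\geq 1$, $T=(N+1)L-1$ and $f:[T]\to[-1,1]$. The variables $X(t)$ are independent and satisfy
$$\mathbb E X(t)=f(t),\qquad \mathbb E X(t)^2\le1,\qquad |X(t)|\le b,$$
for a known $b\ge1$. Each is observed independently with a known probability $p\in(0,1]$. The error of an estimator is
$$\mathrm{MSE}(\hat f,f)=\tfrac1T\,\mathbb E\|\hat f-f\|^2 .$$

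For a set $\mathcal G$ of signals, let $\mathcal R_I(\mathcal G)$ be the infimum over estimators of the worst-case error over $f\in\mathcal G$ and over noise distributions. Define $\mathcal R_F(\mathcal G)$ in the same way, but require $\hat f(t)$ to use only data before time $t$. Thus every forecast is out-of-sample, and $\mathcal R_I\le\mathcal R_F$.

Our lower bounds use $X(t)\in\{-1,1\}$, which both noise models of [1] allow. Our asymptotic upper bounds allow $b=\log T$. They therefore also cover uniformly sub-gaussian observations with $\mathbb EX(t)^2\le 1$, since clipping these at $\log T$ moves their means by $T^{-\omega(1)}$.

### 2.2 Required property

Call $t\bmod L$ the *phase* of $t$ and $\lfloor t/L\rfloor$ its *period*. Fix $C\ge1$. A tuple $\beta=(\beta^{(0)},\dots,\beta^{(L-1)})$ of vectors in $\mathbb R^{L-1}$ is *admissible* if $\|\beta^{(k)}\|_1\le C$ for all $k$.

**Definition 2.1.** *The class $\mathcal F(C,\delta)$ consists of all $f:[T]\to[-1,1]$ for which some admissible $\beta$ satisfies, at every phase $k$,*
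$$\frac1N\sum_{j=1}^N\Big(f(jL+k)-\sum_{l=1}^{L-1}\beta^{(k)}_lf(jL+k-l)\Big)^2\le\delta^2 .$$

This is [1, Property 4.2B] with $C_\beta=C$ and $\delta_2=\delta\sqrt N$.

## 3 Algorithm

### 3.1 Notations and definitions

Let $Y(t)=X(t)/p$ if $X(t)$ is observed, and $Y(t)=0$ otherwise. Then $Y(t)$ has mean $f(t)$ and variance at most $1/p$, and $|Y(t)|\le b/p$.

For $n\ge L$ and admissible $\beta$, define the residual operator $D$ on $\mathbb R^n$ by
$$(Dx)_i=x_i-\sum_{l=1}^{L-1}\beta_l^{(i\bmod L)}x_{i-l},\qquad L\le i\le n .$$
We describe signals with small residual through their second moments, using the compact convex set
$$\mathcal S_n(\beta,\delta)=\{\Sigma\succeq0:\ \Sigma_{ii}\le1\text{ for all }i,\ \ \mathrm{tr}(D\Sigma D^\top)\le\delta^2n\}.$$
For an $n\times n$ matrix $W$, let
$$\mathcal E(W,\Sigma)=\mathrm{tr}\big((I-W)\Sigma(I-W)^\top\big)+\|W\|_F^2/p .$$
If $y$ is a length-$n$ segment of $Y$ with mean $x$, then $\mathbb E\|Wy-x\|^2\le\mathcal E(W,xx^\top)$.

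The two *oracle filters* minimize $\max_{\Sigma\in\mathcal S_n(\beta,\delta)}\mathcal E(W,\Sigma)$ over different sets:

- $W_I$ is the minimizer among matrices with zero diagonal and $\|W\|\le1$.
- $W_F$ is the minimizer among strictly lower triangular matrices.

### 3.2 Algorithm description

**Algorithm 1 (for $N\ge L$).** This algorithm runs in polynomial time and uses only $L$, $N$ and $p$.

1. Let $n=L\lceil(N/L)^{1/3}\rceil$ and $J=\lfloor T/n\rfloor$. Form the $n\times J$ Page matrix $Y_{ij}=Y(i+(j-1)n)$.
2. For each row $i$, form regressors $x_1,\dots,x_J$. For imputation, $x_j$ is column $j$ without its $i$-th entry. For forecasting, $x_j$ consists of the first $i-1$ entries of column $j$.
3. Estimate $f(i+(j-1)n)$ by
$$x_j^\top\Big(I+\sum_{l\le j}x_lx_l^\top\Big)^{-1}\sum_{l<j}Y_{il}\,x_l .$$
4. Output zero at times after $Jn$.

**Algorithm 2 (for short series).** This algorithm takes exponential time. It also uses $C$, $\delta$, $b$ and a positive integer $H\le N/\log(2L)$.

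1. List all tuples $\beta$ in which each $\beta^{(k)}$ is an average of $H$ vectors from $\{0,\pm Ce_1,\dots,\pm Ce_{L-1}\}$.
2. For each tuple, compute the oracle filters of $\mathcal S_T(\beta,\sqrt{\delta^2+C^2/H})$.
3. For imputation, output the candidate $W_IY$ that minimizes $\|Y-W_IY\|$.
4. For forecasting, clip the candidates $W_FY$ to $[-1,1]$ and combine them by exponential weights (Theorem A.3).

## 4 Main Results

### 4.1 Representation

**Theorem 4.1.** *Let $C\ge1$ and $u>0$. Among strictly lower triangular $n\times n$ matrices $B$ whose rows have $\ell_1$-norm at most $C$, the determinant*
$$\Gamma(B)=\det\big((I-B)(I-B)^\top+u^2I\big)$$
*is maximized by the matrix with $B_{i,i-1}=C$ and all other entries zero. The maximum is at most $(C+u)^{2n}$.*

The quantity $\frac12\log\Gamma(B)$ is the mutual information between a Gaussian autoregression with coefficients $B$ and its observation in unit white noise. So longer lags and time-varying coefficients never beat the first-order model.

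Define
$$\rho_C(s)=\inf_{u>0}\frac{2\log(C+u)}{\log(1+u^2/s^2)} .$$
Taking $u=s$ gives $\rho_1(s)\le3s$. For $C>1$, taking $u=1/\log(1/s)$ gives
$$\rho_C(s)\le(1+o(1))\frac{\log C}{\log(1/s)}\qquad(s\to0). \tag{2}$$

**Corollary 4.1.** *For every admissible $\beta$, $n\ge L$ and $s>0$, there is a subspace $V\subseteq\mathbb R^n$ such that*
$$\dim V\le L+n\rho_C(s)\qquad\text{and}\qquad \mathrm{dist}(x,V)\le\|Dx\|/s\ \text{ for all }x\in\mathbb R^n .$$

### 4.2 Imputation and forecast

The two algorithms obey the same bounds, with the following parameters.

| | $n$ | $\delta_*$ | $\Delta$ |
|---|---|---|---|
| Algorithm 1 | $L\lceil(N/L)^{1/3}\rceil$ | $2\delta$ | $(L/N)^{1/3}\log(bT/p)$ |
| Algorithm 2 | $T$ | $\sqrt{\delta^2+C^2/H}$ | $\sqrt{H\log(2L)/N}$ |

**Theorem 4.2.** *For any $s>0$, let*
$$\eta=\Big(\sqrt{\rho_C(s)+L/n}+\delta_*\sqrt p/s\Big)^2 .$$
*For every $f\in\mathcal F(C,\delta)$, the imputation $\hat f_I$ and forecast $\hat f_F$ of either algorithm satisfy*
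$$\mathrm{MSE}(\hat f_I,f)\le\frac\eta p+\frac{cb^2\Delta}{p^2},\qquad 
\mathrm{MSE}(\hat f_F,f)\le\frac\eta p\Big(\log\Big(1+\frac p\eta\Big)+c\Big)+\frac{cb^2\Delta}{p^2}.$$
*If $C=1$, Algorithm 1 also satisfies $\mathrm{MSE}(\hat f_F,f)\le c(\delta/p)^{2/3}+cb^2\Delta/p^2$.*

### 4.3 Lower bounds

All our lower bounds follow from one property, which Section 5 verifies for three families.

**Definition 4.1.** *Let $0<a\le1/2$. A set of signals is $(d,a,\lambda)$-rich if it contains $f_0+\Phi\theta$ for all $\theta\in[-1,1]^d$, where*

- *the rows $\phi_t$ of $\Phi\in\mathbb R^{T\times d}$ satisfy $\|\phi_t\|_1\le a$;*
- *$\Phi^\top\Phi\succeq\lambda I$;*
- *$f_0(t)=0$ whenever $\phi_t\ne0$.*

**Theorem 4.3.** *If $\mathcal G$ is $(d,a,\lambda)$-rich and $z=p\lambda/\pi^2$, then*
$$\mathcal R_I(\mathcal G)\ge\frac{(1-a^2)d}{pT}\cdot\frac z{1+z},\qquad 
\mathcal R_F(\mathcal G)\ge\frac{(1-a^2)d}{pT}\log(1+z).$$

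### 4.4 Minimax rates

Let $L\to\infty$ with $N=L^{\gamma+o(1)}$, $\delta=L^{-\epsilon+o(1)}$ and $1\le b\le\log T$, for fixed $\gamma,\epsilon>0$. When $\gamma<1$ we also allow $\epsilon=\infty$, which includes $\delta=0$. Write $\mathcal R_I$ and $\mathcal R_F$ for the minimax errors over $\mathcal F(C,\delta)$.

**Theorem 4.4.** *Fix $C>1$ and $\gamma\ne1$, and let $p$ depend arbitrarily on $L$. Put*
$$\alpha=\begin{cases}\epsilon,&\gamma>1,\\ \min(\epsilon,\gamma/2),&\gamma<1,\end{cases}\qquad\qquad \Lambda=\frac{\alpha\,p\log L}{\log C}.$$
*If $\Lambda\to\infty$, then*
$$\mathcal R_I=\frac{1+o(1)}{\Lambda},\qquad \mathcal R_F=(1+o(1))\frac{\log\Lambda}{\Lambda}.$$
*Algorithm 1 attains both when $\gamma>1$, and Algorithm 2 attains both when $\gamma<1$. If $\Lambda$ stays bounded, both errors stay bounded away from zero.*

**Theorem 4.5.** *Let $C=1$, fix $p$, and suppose $\gamma>1+2\epsilon$. For large $L$, both $\mathcal R_I$ and $\mathcal R_F$ are within absolute constant factors of $(\delta/p)^{2/3}$. The forecast of Algorithm 1 attains this rate.*

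## 5 Families of Time Series That Attain the Bounds

### 5.1 Amplified seeds

For integers $g,h\ge1$ and $0<a\le1/2$, define the *pulse*
$$\psi=a\,\big(C^{-g},\,C^{-g+1},\,\dots,\,C^{-1},\,\underbrace{1,\dots,1}_{h}\big).$$
Its first entry, the *seed*, is small enough to pass as a residual. The recurrence then amplifies the seed and holds it. A forecastable series can therefore acquire a new free parameter about every $\log(1/\delta)/\log C$ steps.

**Proposition 5.1.** *If $C>1$, $C^{-g}\le\delta$ and $g+h\le L$, then $\mathcal F(C,\delta)$ is $\big(N\lfloor \frac{L}{g+h}\rfloor,\,a,\,a^2h\big)$-rich.*

### 5.2 Exact recurrences

When $N$ is smaller than $L$, the seeds can be encoded in the coefficients, so no residual is needed.

**Proposition 5.2.** *If $C>1$, $C^{-g}\le N^{-1/2}$ and $g+h\le L-4N-5$, then $\mathcal F(C,0)$ is $\big(N\lfloor\frac{L-4N-5}{g+h}\rfloor,\,a,\,a^2h\big)$-rich.*

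### 5.3 Band-limited signals

Let $\varphi(x)=(\sin(\pi x)/\pi x)^2$. For a positive integer $M\le T/4$, put $d=\lfloor T/M\rfloor-1$, so that $d\ge T/(2M)$. For $0<a\le 1/2$, let $\mathcal B(M,a)$ consist of the signals
$$f(t)=a\sum_{i=1}^d\theta_i\,\varphi(t/M-i),\qquad\theta\in[-1,1]^d .$$

**Proposition 5.3.** *The family $\mathcal B(M,a)$ is $(d,a,a^2M/16)$-rich. Moreover:*

*(i) Its members satisfy $|f(t)-f(t-1)|\le2\pi a/M$.*

*(ii) Let $C>1$, $0<\delta\le1/2$, $w=\lceil5/\log C\rceil$, $r=\lceil\log(1/\delta)\rceil$ and $M=18wr$. If $L\ge72wr^2$, there is one vector $\beta\in\mathbb R^{L-1}$ with $\|\beta\|_1\le C$ such that every member satisfies $|f(t)-\sum_l\beta_lf(t-l)|\le\delta$ for all $t\ge L$.*

**Corollary 5.1.** *In the setting of (ii), consider the signals whose residual for this known $\beta$ is at most $\delta$ at every time. Over this set, with $x=p\log(1/\delta)$,*
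$$\mathcal R_I\ge\frac{c_C}{1+x},\qquad\mathcal R_F\ge c_C\,\frac{\log(1+x)}x .$$

### 5.4 Max row sum error

For an estimate of the $L\times N$ Page matrix, the max row sum error of [1] is $N^{-1/2}$ times the expected maximum, over rows, of the Euclidean error in a row.

**Proposition 5.4.** *Let $C>1$, $0<\delta<1$, $N\ge2$ and $L\ge\lceil\log(1/\delta)/\log C\rceil+2$. Every estimator has max row sum error at least $c_C$ on some $f\in\mathcal F(C,\delta)$, even if the last row is excluded.*

## 6 Conclusion

Forecastability by itself suffices for consistent imputation and forecasting, but for $C>1$ only at a logarithmic rate, whose constant we have determined. Polynomial rates require either $C\le1$ or further structure, such as the low rank of the specific models in [1].

We have not found the constant when $C=1$, when the coefficients are fixed, or on the boundary $\gamma=1$. The rate at $C=1$ for short series also remains open, as does an efficient replacement for Algorithm 2.

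## References

[1] A. Agarwal, M. J. Amjad, D. Shah, D. Shen. Model agnostic time series analysis via matrix estimation. *Proc. ACM Meas. Anal. Comput. Syst.* 2(3), Article 40, 2018.

[2] A. Agarwal, A. Alomar, D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. *Operations Research*, 2026. arXiv:2006.13448.

[3] A. Agarwal, D. Shah, D. Shen, D. Song. On robustness of principal component regression. *J. Amer. Statist. Assoc.* 116, 2021.

[4] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[5] D. Ostrovskii, Z. Harchaoui, A. Juditsky, A. Nemirovski. Adaptive denoising of signals with shift-invariant structure. arXiv:1806.04028.

[6] A. Goldenshluger, A. Nemirovski. Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* 43, 1997.

[7] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

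[8] S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control* 49, 2004.

[9] W. Splettstösser. On the prediction of band-limited signals from past samples. *Information Sciences* 28, 1982.

[10] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[11] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 2012.

[12] O. Anava, E. Hazan, S. Mannor, O. Shamir. Online learning for time series prediction. *COLT*, 2013.

[13] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] J. Batson, L. Royer. Noise2Self: blind denoising by self-supervision. *ICML*, 2019.

[16] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

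[17] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

## Appendix A. Useful Theorems

**Theorem A.1 (van Trees [16]).** *Let $\theta\in[-1,1]^d$ have density $\prod_i\cos^2(\pi\theta_i/2)$. Suppose the data take finitely many values, with probabilities that are positive and smooth in $\theta$, and have Fisher information $\preceq \mathcal I$ for all $\theta$. Then every estimator of $\phi^\top\theta$ has Bayes squared error at least $\phi^\top(\pi^2I+\mathcal I)^{-1}\phi$.*

**Theorem A.2 (Vovk, Azoury–Warmuth [13, Theorem 11.8]).** *If $|y_j|\le A$ and $\hat y_j=x_j^\top(I+\sum_{l\le j}x_lx_l^\top)^{-1}\sum_{l<j}y_lx_l$, then for every $w$,*
$$\sum_j(\hat y_j-y_j)^2\le\sum_j(w^\top x_j-y_j)^2+\|w\|^2+A^2\log\det\Big(I+\sum_jx_jx_j^\top\Big).$$

**Theorem A.3 (exponential weights [13, Section 3.3]).** *Suppose the outcomes and the predictions of $m$ experts lie in $[-A,A]$. Average the experts with weights proportional to $\exp(-(\text{past squared loss})/(8A^2))$. The total squared loss exceeds that of the best expert by at most $8A^2\log m$.*

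**Theorem A.4 (Hoeffding, Hanson–Wright [17]).** *Let $\xi$ have independent mean-zero entries bounded by $A$, let $v$ be a vector, and let $W$ have zero diagonal. For $x\geq 1$, with probability at least $1-4e^{-x}$,*
$$|\xi^\top v|+|\xi^\top W\xi|\le cA\|v\|\sqrt x+cA^2\big(\|W\|_F\sqrt x+\|W\|x\big).$$

**Theorem A.5 (Bernstein).** *If an entire function of exponential type at most $\tau$ is bounded by $a$ on $\mathbb R$, then its $r$-th derivative is bounded by $a\tau^r$ on $\mathbb R$.*

## Appendix B. Representation Analysis

### B.1 Proof of Theorem 4.1

**Reduction to trees.** The number $\Gamma(B)$ is the Gram determinant of the rows of $[\,I-B,\ uI\,]$. With all rows but the $i$-th fixed, it is a nonnegative constant times the squared distance from row $i$ to the span of the others. Hence it is convex in row $i$ of $B$.

We may therefore replace rows $2,\dots,n$, one at a time, by vertices of their $\ell_1$-balls without decreasing $\Gamma$. Row $i$ then equals $\pm Ce_{\pi(i)}^\top$ for some $\pi(i)<i$. The parent map $\pi$ defines a tree on $[n]$ with root $1$.

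**The path is the extremal tree.** Let $\zeta,\zeta'$ be independent standard Gaussian vectors. Put $x=u(I-B)^{-1}\zeta$ and $y=x+\zeta'$. Since $\det(I-B)=1$, the covariance of $y$ has determinant $\Gamma(B)$. Conditioning on fewer variables can only increase a Gaussian conditional variance, so
$$\Gamma(B)=\prod_i\mathrm{Var}(y_i\mid y_1,\dots,y_{i-1})\le\prod_i\mathrm{Var}(y_i\mid y_j:\ j\text{ a proper ancestor of }i).$$

Along a path from the root, $x_1=u\zeta_1$ and $x_i=\pm Cx_{\pi(i)}+u\zeta_i$. If the path to $i$ has $h$ vertices, the scalar Kalman recursion shows that the $i$-th factor on the right is $1+v_h$, where
$$v_1=u^2,\qquad v_{h+1}=u^2+\frac{C^2v_h}{1+v_h}.$$
The update is increasing in $v_h$ and $v_2\ge v_1$, so $(v_h)$ is nondecreasing. Since $h\le i$, we get $\Gamma(B)\le\prod_{i=1}^n(1+v_i)$, with equality when $\pi(i)=i-1$ for all $i\geq 2$.

**The numerical bound.** We show by induction that $1+v_h\le(C+u)^2$. This holds for $h=1$ because $C\ge1$. If it holds for $h$, then
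$$1+v_{h+1}\le C^2+u^2+1-(1+u/C)^{-2}\le C^2+u^2+2u/C\le(C+u)^2.\qquad\square$$

### B.2 Proof of Corollary 4.1

Let $A=I-B$ have rows $e_1^\top,\dots,e_{L-1}^\top$ followed by the rows of $D$. Its singular values $\sigma_i$ have product one, so Theorem 4.1 gives
$$\prod_i(1+u^2/\sigma_i^2)=\Gamma(B)\le(C+u)^{2n}\qquad\text{for all }u>0.$$
Hence at most $n\rho_C(s)$ of the $\sigma_i$ are at most $s$. Let $V_0$ be the span of the corresponding right singular vectors, and let
$$V=V_0+A^{-1}\mathrm{span}(e_1,\dots,e_{L-1}).$$
Given $x$, let $e$ be $Dx$ preceded by $L-1$ zeros. Then $x-A^{-1}e\in V$, and the singular value decomposition gives $\mathrm{dist}(A^{-1}e,V_0)\le\|e\|/s$. $\square$

## Appendix C. Imputation and Forecast Analysis

**Lemma C.1.** *Let $\eta$ be as in Theorem 4.2. The oracle filters of $\mathcal S=\mathcal S_n(\beta,\delta_*)$ have squared Frobenius norm at most $n$. For all $\Sigma\in\mathcal S$ they satisfy:*

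*(i) $\mathcal E(W_I,\Sigma)\le n\eta/p$;*

*(ii) $\mathcal E(W_F,\Sigma)\le(n\eta/p)(\log(1+p/\eta)+c)$;*

*(iii) if $C=1$, then $\mathcal E(W_F,\Sigma)\le cn(\delta_*/p)^{2/3}+cL\log(1+n)/p$.*

*Proof.* The norm bound for $W_I$ follows from $\|W_I\|\le1$. For $W_F$ it follows by comparison with $W=0$, since $\mathcal E(0,\Sigma)\le n$.

Let $P$ be the orthogonal projection onto the subspace $V$ of Corollary 4.1, and let $d=\dim V$. By linearity, every $\Sigma\in\mathcal S$ satisfies
$$\mathrm{tr}((I-P)\Sigma)\le\delta_*^2n/s^2. \tag{3}$$

(i) Let $P_0$ be the diagonal part of $P$ and take $W=P-P_0$. Both $P$ and $P_0$ lie between $0$ and $I$, so $\|W\|\le1$. With $\tau=\|P_0\|_F^2$, we have $\|W\|_F^2=d-\tau$ and $\mathrm{tr}(P_0\Sigma P_0)\le\tau$. Since $I-W=(I-P)+P_0$, the triangle inequality and (3) give
$$\sqrt{\mathcal E(W,\Sigma)}\le\frac{\delta_*\sqrt n}s+\sqrt{\tau+\frac{d-\tau}p}\le\frac{\delta_*\sqrt n}s+\sqrt{\frac dp}\le\sqrt{\frac{n\eta}p}.$$

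(ii) The function $\mathcal E$ is convex in $W$ and affine in $\Sigma$, and $\mathcal S$ is compact and convex. By the minimax theorem, it suffices to find a suitable strictly lower triangular $W$ for each fixed $\Sigma$.

Let $K=p\Sigma$. The Cholesky decomposition gives a strictly lower triangular $W$ with
$$(I-W)(I+K)(I-W)^\top=\mathrm{diag}(1+x_1,\dots,1+x_n).$$
Taking traces shows that $p\,\mathcal E(W,\Sigma)=\sum_ix_i$.

The number $1+x_i$ is the conditional variance of coordinate $i$ of a $\mathcal N(0,I+K)$ vector given the earlier coordinates. Thus $0\le x_i\le K_{ii}\le p$. Put $\ell_i=\log(1+x_i)$. For any $S\subseteq[n]$, conditioning only on earlier coordinates in $S$ gives
$$\sum_{i\in S}\ell_i\le\log\det(I+K_{SS}).$$

Write $\bar d=n\eta$, so that $d\le\bar d$ and $p\delta_*^2n/s^2\le\bar d$. By (3) and interlacing, the eigenvalues of $K_{SS}$ after the largest $d$ sum to at most $\bar d$. The largest $d$ sum to at most $p|S|$. By concavity of the logarithm, and since $y\log(1+p|S|/y)$ increases with $y$,
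$$\sum_{i\in S}\ell_i\le\bar d\,\big(1+\log(1+p|S|/\bar d)\big). \tag{4}$$

Apply (4) to the set of the $k$ largest $\ell_i$. The $k$-th largest is then at most $G(k/\bar d)$, where
$$G(y)=\min\{1,\ (1+\log(1+y))/y\}.$$
This function is nonincreasing and square-integrable on $(0,\infty)$, so $\sum_i\ell_i^2\le c\bar d$. Finally, $x_i=e^{\ell_i}-1\le\ell_i+\ell_i^2$. Combining this with (4) for $S=[n]$ proves (ii).

(iii) Use the same $W$. Since $x_i\le2\ell_i$, we have $p\,\mathcal E(W,\Sigma)\le2\log\det(I+K)$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros.

For $k\ge1$, apply (3) with $s=k/(3n)$, for which $\dim V\le L+k$. This gives $\sum_{i>L+k}\kappa_i\le9p\delta_*^2n^3/k^2$, and hence
$$\kappa_{L+2k+1}\le\kappa_{L+2k}\le9p\delta_*^2n^3/k^3 .$$
The first $L+1$ eigenvalues are at most $n$. Therefore
$$\log\det(I+K)\le(L+1)\log(1+n)+2n(9p\delta_*^2)^{1/3}\int_0^\infty\log(1+y^{-3})\,dy,$$
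and the integral is finite. $\square$

### C.1 Proof of Theorem 4.2 for Algorithm 1

Let $\beta$ witness $f\in\mathcal F(C,\delta)$, and let $f_j\in\mathbb R^n$ be the mean of column $j$. Since $L$ divides $n$, the vectors $Df_j$ list residuals of $f$ at distinct times. So $\Sigma=J^{-1}\sum_jf_jf_j^\top$ satisfies
$$\mathrm{tr}(D\Sigma D^\top)\le\delta^2T/J\le2\delta^2n .$$
Thus $\Sigma\in\mathcal S_n(\beta,2\delta)$. Let $W$ be the oracle filter of this set for the task at hand.

Row $i$ of $W$ is supported on the regressors used for row $i$. Apply Theorem A.2 with this row as $w$ and with $A=b/p$. By Hadamard's inequality, the log-determinant is at most $n\log(1+Jb^2/p^2)\le2n\log(bT/p)$.

Both the algorithm's estimate and $w^\top x_j$ are independent of $Y_{ij}$. After taking expectations, the variance of $Y_{ij}$ therefore cancels from the two sides. Summing over rows, and adding at most $n$ for the times after $Jn$, gives
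$$T\cdot\mathrm{MSE}\le J\,\mathcal E(W,\Sigma)+\|W\|_F^2+2n^2(b/p)^2\log(bT/p)+n .$$
Now use Lemma C.1 together with $J/T\le1/n$, $n^2/T\le4(L/N)^{1/3}$ and $L/n\le(L/N)^{1/3}$. $\square$

### C.2 Proof of Theorem 4.2 for Algorithm 2

**Sparsification.** Each $\beta^{(k)}$ witnessing $f\in\mathcal F(C,\delta)$ is the mean of a random vector in $\{0,\pm Ce_l\}$. Replace it by an average of $H$ independent copies. Since $|f|\le1$, each squared residual increases by at most $C^2/H$ in expectation. Hence some listed tuple $\beta'$ has $ff^\top\in\mathcal S_T(\beta',\delta_*)$, and Lemma C.1 bounds the error of its oracle filters.

The list has size $m\le(2L)^{HL}$. Therefore $(\log m)/T\le\Delta^2\le1$.

**Forecast.** Clipping a candidate cannot increase its distance to $f(t)$. All predictions for time $t$ are independent of $Y(t)$, so its variance again cancels. By Theorem A.3, the algorithm's MSE exceeds that of any candidate by at most $8(b/p)^2\Delta^2$.

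**Imputation.** With $\xi=Y-f$, every candidate $W$ satisfies
$$\|Y-WY\|^2=\|f-WY\|^2+\|\xi\|^2+2Z_W,\qquad Z_W=\xi^\top(I-W)f-\xi^\top W\xi .$$
So the squared error of the selected candidate exceeds that of any other by at most $4\max_W|Z_W|$.

We have $|\xi_t|\le2b/p$, $\|(I-W)f\|\le2\sqrt T$, $\|W\|\le1$ and $\|W\|_F\le\sqrt T$. Theorem A.4, a union bound and integration of the tail give
$$\mathbb E\max_W|Z_W|\le c(b/p)^2\big(\sqrt{T\log m}+\log m\big)\le c(b/p)^2\,T\Delta.\qquad\square$$

## Appendix D. Model Analysis

### D.1 Proof of Theorem 4.3

Give $\theta$ the prior of Theorem A.1, and let $X(t)\in\{-1,1\}$ have mean $f_0(t)+\phi_t^\top\theta$. Times with $\phi_t=0$ carry no information about $\theta$. At any other time the Fisher information is
$$\frac{p\,\phi_t\phi_t^\top}{1-(\phi_t^\top\theta)^2}\preceq q\,\phi_t\phi_t^\top,\qquad q=\frac p{1-a^2}.$$
Let $J_t=\pi^2I+q\sum_{l\le t}\phi_l\phi_l^\top$. For imputation, Theorem A.1 gives
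$$T\mathcal R_I\ge\sum_t\phi_t^\top J_T^{-1}\phi_t=\mathrm{tr}(J_T^{-1}\Phi^\top\Phi)\ge\frac{d\lambda}{\pi^2+q\lambda}\ge\frac dq\cdot\frac z{1+z}.$$
For forecasting, the inequality $x\ge\log(1+x)$ and the matrix determinant lemma give
$$T\mathcal R_F\ge\sum_t\phi_t^\top J_{t-1}^{-1}\phi_t\ge\frac1q\sum_t\log\frac{\det J_t}{\det J_{t-1}}=\frac1q\log\frac{\det J_T}{\det J_0}\ge\frac dq\log(1+z).\qquad\square$$

### D.2 Proof of Proposition 5.1

In each period $j\in[N]$, place $\lfloor L/(g+h)\rfloor$ disjoint copies of $\psi$, at the same phases in every period. These copies are the columns of $\Phi$, and $f_0=0$. They are orthogonal and have squared norm at least $a^2h$.

Choose the coefficients as follows:

- At a seed phase, take $\beta^{(k)}=0$. The residual is at most $aC^{-g}\le\delta$.
- At the next $g$ phases, take $\beta^{(k)}=Ce_1$.
- At the following $h-1$ phases, take $\beta^{(k)}=e_1$.
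- At unused phases, take $\beta^{(k)}=0$.

In the last three cases the residual is zero. Hence $\Phi\theta\in\mathcal F(C,\delta)$ for all $\theta\in[-1,1]^d$. $\square$

### D.3 Proof of Proposition 5.2

Let $Q\in\{N,N+1\}$ be odd. Put $\chi(x)=\exp(2\pi\mathrm i x^2/Q)$ for $1\le x\le2Q$, and $\chi(x)=0$ for $x>2Q$. For $0\le j\le N$ and $k\in[2Q]$, define
$$f_0(jL+k)=\mathrm{Re}\,\chi(j+k),\qquad f_0(jL+2Q+k)=\mathrm{Im}\,\chi(j+k),$$
and let $f_0=0$ elsewhere.

These $4Q$ phases obey exact recurrences. For $j\ge1$ and $k<2Q$, each value equals the value $L-1$ steps earlier. For $j\ge1$ and $k=2Q$, the value is zero.

Place pulses as in D.2, using only the phases $4Q+1,\dots,L-1$. There are at least $L-4N-5$ of these. It remains to produce the seeds exactly.

Fix a seed phase, and let $v_1,\dots,v_N$ be the seeds at that phase, padded with zeros to length $Q$. Then $\|v\|\le aC^{-g}\sqrt N\le1/2$. Up to unimodular row and column factors, the matrix $[\chi(j+k)]_{j,k\in[Q]}$ equals $[\exp(4\pi\mathrm ijk/Q)]$. As $Q$ is odd, this is $\sqrt Q$ times a unitary matrix. Hence
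$$v_j=\sum_{k=1}^Q\mu_k\,\chi(j+k)\qquad\text{for some }\mu\in\mathbb C^Q\text{ with }\|\mu\|=\|v\|/\sqrt Q .$$

Taking real parts writes $v_j$ as a linear combination of $2Q$ earlier values in period $j$. The coefficients do not depend on $j$, and their $\ell_1$-norm is at most $\sqrt{2Q}\,\|\mu\|<1$. They depend on $\theta$, which Definition 2.1 permits. Thus $f_0+\Phi\theta\in\mathcal F(C,0)$. $\square$

### D.4 Proof of Proposition 5.3 and Corollary 5.1

**Richness.** Let $\Phi_{ti}=a\varphi(t/M-i)$. Since $\varphi\ge0$ and $\sum_{i\in\mathbb Z}\varphi(x-i)=1$, the rows have $\ell_1$-norm at most $a$.

For an integer $0\le u\le M/4$, the rows $t=jM+u$ with $j\in[d]$ form a square matrix. Its diagonal entries are at least $a\varphi(1/4)=8a/\pi^2>3a/4$. Its off-diagonal part has row and column sums below $a/4$, and hence operator norm below $a/4$. So its smallest singular value is at least $a/2$. There are at least $M/4$ values of $u$, and they use disjoint rows. Therefore $\Phi^\top\Phi\succeq(a^2M/16)I$.

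**Part (i).** Each member extends to an entire function of type at most $2\pi/M$, bounded by $a$ on $\mathbb R$. Apply Theorem A.5 to its first derivative.

**Part (ii).** Take the lags $n_j=1+wj^2$ for $0\le j\le r$, all of which are at most $L-1$. Let $\beta$ be supported on them, with the Lagrange weights for extrapolation to lag zero:
$$\beta_{n_j}=\prod_{i\ne j}\frac{n_i}{n_i-n_j}.$$
Put $\Pi=\prod_{i=1}^r(1+1/(wi^2))\le e^{\pi^2/(6w)}$. Then $\beta_{n_0}=\Pi$ and $\prod_in_i=\Pi\,w^r(r!)^2$. For $j\ge1$ we have $\prod_{i\ne j}|i^2-j^2|=(r-j)!\,(r+j)!/2$, so
$$|\beta_{n_j}|=\frac{2\Pi}{n_j}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2\Pi}{wj^2}.$$
Consequently $\|\beta\|_1\le\Pi\,(1+\pi^2/(3w))\le e^{\pi^2/(2w)}\le C$.

By the Lagrange remainder formula and Theorem A.5, the residual is at most
$$a\Big(\frac{2\pi}M\Big)^{r+1}\frac{\Pi\,w^r(r!)^2}{(r+1)!}\le\frac{2\pi a\Pi}{M(r+1)}\Big(\frac{2\pi wr}M\Big)^r\le e^{-r}\le\delta .$$
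Here we used $r!\le r^r$, $2\pi/18<1/e$ and $\Pi<6$.

**Corollary 5.1.** Apply Theorem 4.3 to $\mathcal B(M,1/2)$, for which $z=pM/(64\pi^2)$ and $d/T\ge1/(2M)$. This gives $\mathcal R_I\ge c/(1+z)$ and $\mathcal R_F\ge c\log(1+z)/z$. Both bounds decrease in $z$, and $z\le c_C\,p\log(1/\delta)$. $\square$

### D.5 Proof of Proposition 5.4

Use the construction of D.2 with $g=\lceil\log(1/\delta)/\log C\rceil$, $h=1$ and $a=1/2$. Place one pulse per period, at phases $0,\dots,g$. The columns of $\Phi$ are orthogonal, with squared norm at most $a^2C^2/(C^2-1)$. As in D.1, the Bayes squared error at the peak of each pulse is at least
$$\frac{a^2}{\pi^2+qa^2C^2/(C^2-1)}\ge c_C .$$

Row $g$ of the Page matrix contains $N-1$ peaks. Its average squared error $Z$ therefore has Bayes expectation at least $c_C$. We may assume the estimates lie in $[-1,1]$, so that $Z\le4$. The max row sum error, averaged over the prior, is then at least $\mathbb E\sqrt Z\ge\mathbb EZ/2$. $\square$

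## Appendix E. Minimax Rates

### E.1 Proof of Theorem 4.4

**Upper bound.** Suppose $\Lambda\to\infty$. If $\gamma>1$, use Algorithm 1. If $\gamma<1$, use Algorithm 2 with $H=\lceil N/\log^9L\rceil$. In both cases
$$\delta_*=L^{-\alpha+o(1)},\qquad L/n=o(1/\log L),\qquad b^2\Delta/p^2=O(\Lambda^{-2}).$$
Take $s=\delta_*\log L$. By (2),
$$\frac\eta p\le\Big(\sqrt{\frac{1+o(1)}\Lambda}+\frac1{\log L}\Big)^2=\frac{1+o(1)}\Lambda .$$
Since $y\log(1+1/y)$ is increasing, Theorem 4.2 gives both upper bounds.

**Lower bound.** If $\alpha=\epsilon$, use Proposition 5.1 with $g=\lceil\log(1/\delta)/\log C\rceil$. Otherwise $\gamma<1$ and $\alpha=\gamma/2$, and we use Proposition 5.2 with $g=\lceil\log N/(2\log C)\rceil$. In both cases $pg=(1+o(1))\Lambda$, and $d/T=(1+o(1))/(g+h)$ whenever $h\le g$.

If $\Lambda\to\infty$, take $a=1/\log\Lambda$ and $h=\lceil g/\log\Lambda\rceil$. Then $a\to0$, $h=o(g)$ and $z=pa^2h/\pi^2=\Lambda^{1-o(1)}$. Theorem 4.3 gives
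$$\mathcal R_I\ge\frac{1-o(1)}\Lambda,\qquad\mathcal R_F\ge(1-o(1))\frac{\log\Lambda}\Lambda .$$

If $\Lambda$ is bounded, take $a=1/2$ and $h=g$. Theorem 4.3 then gives $\mathcal R_F\ge\mathcal R_I\ge c/(1+\Lambda)$ for large $L$. $\square$

### E.2 Proof of Theorem 4.5

For Algorithm 1,
$$b^2\Delta/p^2=L^{-(\gamma-1)/3+o(1)}=o(\delta^{2/3}),$$
because $\gamma>1+2\epsilon$. The upper bound is then the last claim of Theorem 4.2.

For the lower bound, take $M=\lceil(p\delta^2)^{-1/3}\rceil$ and $a=\delta M/(2\pi)$. For large $L$ we have $M\le T/4$ and $a\le1/2$. Proposition 5.3(i) shows that $\mathcal B(M,a)\subseteq\mathcal F(1,\delta)$. In Theorem 4.3,
$$z=\frac{p\delta^2M^3}{64\pi^4}\ge\frac1{64\pi^4},\qquad\frac dT\ge\frac1{2M}.$$
Hence $\mathcal R_F\ge\mathcal R_I\ge c/(pM)\ge c(\delta/p)^{2/3}$. $\square$
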